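\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{xrem}{Remark}

\def\Ex{\mathbb E}
\def\er{\mathbb R}
\def\Pr{\mathbb P}
\def\ve{\varepsilon}
\def\cale{{\mathcal E}}
\def\calg{{\mathcal G}}
\def\one{{\mathbf 1}}
\def\col{\mathrm{col}}

\begin{document}

\title{Sharp comparison of log-concave vectors\\ with vectors with independent coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an unconditional log-concave vector in $\er^n$ dominates the product exponential vector
in the expectation of every norm, up to a constant, as soon as it does so for maxima over sets of
coordinates. The underlying estimate places every unconditional log-concave vector within a factor
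$C\sqrt{\log n}$ of a vector with independent coordinates, and this order is optimal.
We also find the largest possible change in an expected norm when the coordinates are made independent.
It is of order $\sqrt{\log n}$ in both directions for unconditional log-concave vectors. For log-concave
vectors with uncorrelated coordinates it is of order $(\log n)^{2/3}$ in one direction and $\log n$ in the other.
\end{abstract}

\section{Introduction}

Let $X$ be a log-concave random vector in $\er^n$, that is, a vector with density $e^{-V}$ for a convex
$V\colon\er^n\to(-\infty,\infty]$. It is \emph{unconditional} if its law is invariant under changes of signs of
the coordinates, and \emph{isotropic} if it has mean zero and identity covariance. Throughout we put
\[
L=\log(en).
\]
Lata{\l}a \cite[Theorem 3.1]{La11} proved that if $X$ is isotropic and unconditional, then for every norm and $p\geq1$,
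\begin{equation}
\label{hybrid}
(\Ex\|X\|^p)^{1/p}\leq C\big(\Ex\|\cale\|+\sigma_p(X)\big),\qquad
\sigma_p(X)=\sup_{\|\varphi\|_*\leq1}(\Ex|\varphi(X)|^p)^{1/p},
\end{equation}
where $\cale$ has independent symmetric exponential coordinates. To return from $\cale$ to $X$ he used the
vector $\ve$ of independent random signs. For $X$ as above,
\begin{equation}
\label{sandwich}
c\,\Ex\|\ve\|\leq \Ex\|X\|\leq C\,\Ex\|\cale\|\leq C'L\,\Ex\|\ve\|.
\end{equation}
The gap between $\ve$ and $\cale$ is responsible for the cotype assumption in Corollary 3.2 of \cite{La11}
and for the factor $\log n$ in Corollary 3.3 there.

The conjecture of \cite{La11}, that $\Ex\|X\|$ may stand in place of $\Ex\|\cale\|$ in \eqref{hybrid}, has
since been proved for all log-concave vectors by Zhang \cite{Zh}. This reduces higher moments to $\Ex\|X\|$,
but gives no estimate of $\Ex\|X\|$ itself. Here we determine how far the other part of \eqref{hybrid}, the
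comparison with a product vector, can be improved. We answer three questions.

\emph{For which $X$ is $\Ex\|\cale\|\leq C\Ex\|X\|$ in every norm?} For unconditional log-concave $X$ it is enough
to test the seminorms $\max_{i\in I}|x_i|$ (Corollary \ref{maxtest}). This follows from our main estimate,
Theorem \ref{main}: for every such $X$ and every norm,
\[
\Ex\|X\|\geq c\,\Ex\bigg\|\sum_{i=1}^n\frac{\|X_i\|_{\log(ei)}}{\log(ei)}\,\cale_ie_i\bigg\|.
\]

\emph{Can the gap in \eqref{sandwich} be narrowed by adapting the product vector to $X$?} It can be reduced from
$L$ to $\sqrt L$ for every unconditional log-concave $X$ (Corollary \ref{product}). For some such $X$, no
vector with independent coordinates gives a smaller order (Theorem \ref{examples}).

\emph{Can $\cale$ be replaced in \eqref{hybrid} by the decoupled version $X^*$ of $X$?} Here $X^*$ has independent
coordinates and $X_i^*$ has the law of $X_i$. The answer is negative. The table gives the suprema of the two ratios
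over all norms and all log-concave $X$ in the indicated class, up to universal factors.
\begin{center}
\begin{tabular}{l|c|c}
 & $\Ex\|X\|/\Ex\|X^*\|$ & $\Ex\|X^*\|/\Ex\|X\|$\\ \hline
unconditional & $L^{1/2}$ & $L^{1/2}$\\
uncorrelated coordinates & $L^{2/3}$ & $L$
\end{tabular}
\end{center}

Section 2 reviews earlier work and states the results that we use. The upper bounds in the table are proved in
Sections 3 and 4, and the matching examples are given in Section 5.

\subsection*{Notation}
The letters $c,C,C'$ stand for positive universal constants that may change from line to line, and $A\sim B$ means
$cA\leq B\leq CA$. For a real random variable, $\|\xi\|_p=(\Ex|\xi|^p)^{1/p}$.
The vectors $\ve,\cale,\eta,G$ have i.i.d.\ coordinates, which are respectively random signs, symmetric exponential
with variance one, exponential with mean one, and standard Gaussian. Thus $\cale_i$ has the law of $\ve_i\eta_i/\sqrt2$.

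We write $(e_i)$ for the standard basis, $\one=(1,\ldots,1)$, $ax=(a_ix_i)_{i\leq n}$ and $x_I=\sum_{i\in I}x_ie_i$.
We pass freely between norms and seminorms by adding a small multiple of the Euclidean norm.
The function $x\mapsto\Ex\|\ve x\|$ is a norm which is nondecreasing in each $|x_i|$. Averaging over signs therefore
allows coordinatewise comparison of unconditional vectors, and we use this without further comment.

\section{Known results}

The middle inequality of \eqref{sandwich} goes back to \cite{La09}, where it is derived from the moment bound of
Bobkov and Nazarov \cite{BN}. It is also the case $p=1$ of \eqref{hybrid}.

\begin{thm}[\cite{La09,La11}]
\label{latala}
If $X$ is isotropic, unconditional and log-concave, then $\Ex\|X\|\leq C\Ex\|\cale\|$ for every norm.
\end{thm}

An example in \cite[Section 5]{ALLPT} shows that unconditionality is needed here. Without it one has the following
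comparison. Its upper bound is due to Eldan and Lehec \cite{EL} and its lower bound to Bizeul and Klartag \cite{BK},
in both cases up to a parameter now known to be bounded \cite{CK,Le}.

\begin{thm}[see {\cite[Theorem 1.2]{Bi}}]
\label{gauss}
If $X$ is isotropic and log-concave in $\er^n$, then for every norm,
\[
cL^{-1/2}\,\Ex\|G\|\leq\Ex\|X\|\leq CL^{1/2}\,\Ex\|G\|.
\]
\end{thm}

Both this theorem and \eqref{sandwich} leave a gap of order $L$. Applied to $X$ and $X^*$, they bound each entry of
our table by $CL$.

For special norms more is known. Lata{\l}a and Strzelecka \cite{LS} showed that $\Ex\|X\|\sim\Ex\|X^*\|$ if $X$ is
log-concave with uncorrelated coordinates and $\|x\|$ is the sum of the $k$ largest $|x_i|$. They asked whether this
extends to all permutation-symmetric norms. We do not address that question, but our examples show that it cannot
extend to all unconditional norms. Linear forms in $X$ and $X^*$ are compared in \cite{La12} for unconditional $X$
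with negatively associated moduli.

The recent papers \cite{Be,WD} estimate or compare expected norms of log-concave vectors by means of the laws of
linear functionals. Theorem \ref{main} uses only one moment of each coordinate. It applies to bounded vectors, whose
linear functionals do not dominate exponential tails.

In Section 4 we need the Bernoulli theorem of Bednorz and Lata{\l}a.

\begin{thm}[\cite{BL}]
\label{bernoulli}
Every nonempty bounded $T\subset\er^n$ is contained in a sum $T_1+T_2$ such that
\[
\sup_{t\in T_1}\sum_i|t_i|+\Ex\sup_{t\in T_2}\langle t,G\rangle\leq C\,\Ex\sup_{t\in T}\langle t,\ve\rangle .
\]
\end{thm}

We finish with three elementary facts. A real log-concave variable $\xi$ satisfies (see \cite{BGVV})
\begin{equation}
\label{reg}
\|\xi\|_p\leq C\frac pq\|\xi\|_q,\qquad p\geq q\geq1.
\end{equation}
If $\xi$ is also symmetric, then
\begin{equation}
\label{tail}
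\Pr\Big(|\xi|\geq\frac s2\|\xi\|_p\Big)\geq e^{-sp},\qquad 0\leq s\leq1,\ p\geq1.
\end{equation}
Indeed, choose $a$ with $\Pr(|\xi|\geq a)=e^{-p}$. The tail of $|\xi|$ is log-concave, so $\Pr(|\xi|\geq sa)$ is at
least $e^{-sp}$ for $s\leq1$ and at most $e^{-sp}$ for $s\geq1$. The latter bound gives
$\|\xi\|_p\leq a\|1+\eta_1/p\|_p\leq2a$. Finally, for any random vector $X$,
\begin{equation}
\label{max}
\Ex\max_{i\in I}|X_i|\leq\Big(\sum_{i\in I}\Ex|X_i|^p\Big)^{1/p}\leq e\max_{i\in I}\|X_i\|_p
\qquad\text{if }p\geq\log(e|I|).
\end{equation}

\section{Unconditional case}

\begin{thm}
\label{main}
Let $X$ be an unconditional log-concave vector in $\er^n$ and let $p_i=\log(ei)$. Then for every norm,
\[
\Ex\|X\|\geq c\,\Ex\bigg\|\sum_{i=1}^n\frac{\|X_i\|_{p_i}}{p_i}\,\cale_ie_i\bigg\|.
\]
\end{thm}

Each coordinate is large with a known probability, and the difficulty is to make many of them large at once.
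We attach to every coordinate a noisy integer signal. We show that the signals of the other coordinates are very
unlikely to destroy the tail of a given one. The signals then dominate independent exponential variables, and are in
turn dominated by conditional expectations of $(|X_i|)$.

Conditioning on noisy observations is familiar from Eldan's stochastic localization \cite{El}. The gain from the
Jacobian of $u\mapsto u^2$ on the orthant was exploited by Klartag \cite{Kl}, and the H\"older step below is a
Harnack inequality of the type introduced by Wang \cite{Wa}.

Let $\rho=e^{-8}$. For an integer $M\geq1$ and $x>0$ define a probability $q_x=q_x^M$ on $\{0,\ldots,M\}$ by
\[
q_x(m)=\frac{w_x(m)}{\sum_{l=0}^Mw_x(l)},\qquad w_x(0)=1,\quad
w_x(m)=\Big(\frac{\rho x}{x+m}\Big)^m\ \text{ for }m\geq1.
\]
The denominator lies in $[1,(1-\rho)^{-1}]$. Hence for $1\leq m\leq M$ we have $q_x(m)\leq\rho^m$ and
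\begin{equation}
\label{kernel}
q_x(m)\geq e^{-9m}\ \text{ if }x\geq m,\qquad q_x(m)\leq e^{-12m}\ \text{ if }x\leq e^{-4}m.
\end{equation}

\begin{lem}
\label{renyi}
Let $0<\delta\leq1/2$, $u,v>0$ and $z=(1-\delta)u+\delta v$. Then
\[
\bigg(\sum_{m=0}^Mq_{u^2}(m)^{1+1/\delta}q_{z^2}(m)^{-1/\delta}\bigg)^{\delta}\leq\frac{z}{u^{1-\delta}v^{\delta}}.
\]
\end{lem}

\begin{proof}
Fix $u$ and write $v=\tau u$, $z=su$, so that $s=1+\delta(\tau-1)$. Let $\phi(\tau)$ and $\psi(\tau)$ be the
logarithms of the left and right sides. Both vanish at $\tau=1$, and
\[
\psi'(\tau)=\frac\delta s\,(1-\delta)\frac{\tau-1}{\tau}.
\]
Put
\[
d_m=z\frac{\partial}{\partial z}\log w_{z^2}(m)=\frac{2m^2}{z^2+m}\in[0,2m],\qquad
t_m=\Big(\frac{w_{u^2}(m)}{w_{z^2}(m)}\Big)^{1+1/\delta},
\]
and $\bar t=\sum_{m=0}^Mq_{z^2}(m)t_m$. Differentiation gives
\[
\phi'(\tau)=\frac\delta s\sum_{m=1}^Md_m\,q_{z^2}(m)\Big(1-\frac{t_m}{\bar t}\Big).
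\]
The bounds on $d_m$ show that $t_m$ lies between $1$ and $s^{-2m(1+1/\delta)}$.

If $\tau>1$, then $\bar t\leq1$ and $\log s\leq\delta(\tau-1)$. Therefore
\[
1-t_m/\bar t\leq1-t_m\leq1-e^{-3m(\tau-1)}\leq 6m\frac{\tau-1}{\tau}.
\]
Since $12\sum_{m\geq1}m^2\rho^m\leq1/2\leq1-\delta$, we obtain $\phi'(\tau)\leq\psi'(\tau)$.

If $\tau<1$, then $\bar t\geq1$ and $-\log s\leq2\delta(1-\tau)$. By convexity of the exponential function,
\[
t_m/\bar t-1\leq t_m-1\leq e^{6m(1-\tau)}-1\leq(1-\tau)e^{6m}.
\]
Since $2\sum_{m\geq1}me^{-2m}\leq1/2$, we obtain $-\phi'(\tau)\leq-\psi'(\tau)$. In both cases integration from
$1$ gives $\phi(\tau)\leq\psi(\tau)$.
\end{proof}

\begin{prop}
\label{robust}
Let $R$ have a density $f$ on $(0,\infty)^n$ which is log-concave and nonincreasing in each variable. Let
$M_1,\ldots,M_n$ be positive integers. Given $R$, let $S_1,\ldots,S_n$ be independent, with $S_j$ distributed according
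to $q^{M_j}_{R_j}$. Then for every $i$, every event $B\in\sigma(S_j\colon j\neq i)$, $a>0$ and $0<\delta\leq1/2$,
\[
\Pr(B\cap\{R_i\geq\delta a\})\geq\Pr(B)^{1+\delta}\,\Pr(R_i\geq a)^{\delta}.
\]
\end{prop}

\begin{proof}
Define $\Phi$ on $(0,\infty)^n$ by $\Phi(u)_i=u_i$ and $\Phi(u)_j=u_j^2$ for $j\neq i$. The vector $\Phi^{-1}(R)$ has
density $g(u)=f(\Phi(u))\prod_{j\neq i}2u_j$. For $u,v\in(0,\infty)^n$ set
\[
z=(1-\delta)u+\delta v,\qquad \Delta=\prod_{j\neq i}\frac{z_j}{u_j^{1-\delta}v_j^{\delta}}.
\]
We have $\Phi(z)\leq(1-\delta)\Phi(u)+\delta\Phi(v)$ coordinatewise, so the assumptions on $f$ give
\begin{equation}
\label{gain}
g(z)\geq\Delta\,g(u)^{1-\delta}g(v)^{\delta}.
\end{equation}

Let $Q_u=\bigotimes_{j\neq i}q^{M_j}_{u_j^2}$. Regard $B$ as a set of values of $(S_j)_{j\neq i}$ and put
$h(u)=Q_u(B)=\Pr(B\mid R=\Phi(u))$. By H\"older's inequality and Lemma \ref{renyi},
\begin{equation}
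\label{loss}
h(u)^{1+\delta}\leq h(z)\Big(\sum_{\mathbf m}Q_u(\mathbf m)^{1+1/\delta}Q_z(\mathbf m)^{-1/\delta}\Big)^{\delta}
\leq\Delta\,h(z).
\end{equation}
The factor $\Delta$ cancels when \eqref{gain} and \eqref{loss} are combined. With $\gamma=(1+\delta)/(1-\delta)$ we get
\[
\one_{\{z_i\geq\delta a\}}h(z)g(z)\geq\big(h(u)^{\gamma}g(u)\big)^{1-\delta}\big(\one_{\{v_i\geq a\}}g(v)\big)^{\delta}.
\]
Extend these functions by zero outside the orthant. The Pr\'ekopa--Leindler inequality yields
\[
\Pr(B\cap\{R_i\geq\delta a\})\geq\Big(\int h^{\gamma}g\Big)^{1-\delta}\Pr(R_i\geq a)^{\delta},
\]
and $\int h^{\gamma}g\geq\Pr(B)^{\gamma}$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Set
\[
M_i=\lceil p_i\rceil,\qquad b_i=\frac{\|X_i\|_{2M_i}}{4M_i}\geq\frac{\|X_i\|_{p_i}}{8p_i},\qquad
R_i=\frac{|X_i|}{b_i},\qquad F(x)=\Ex\|\ve bx\|.
\]
Then $\Ex\|X\|=\Ex F(R)$, and it suffices to prove that $\Ex F(\eta)\leq C\Ex F(R)$. By \eqref{tail},
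\begin{equation}
\label{Rtail}
\Pr(R_i\geq t)\geq e^{-t}\qquad\text{for }0\leq t\leq2M_i.
\end{equation}
In particular $\Ex R_i\geq1/e$, so
\begin{equation}
\label{ones}
\max_iF(e_i)\leq F(\one)\leq eF(\Ex R)\leq e\,\Ex F(R).
\end{equation}
The density of $X$ is even and log-concave in each variable, so $R$ satisfies the assumptions of
Proposition \ref{robust}. Let $S=(S_1,\ldots,S_n)$ be as in that proposition.

\emph{Step 1: the exceptional events.} Fix $i$, an integer $1\leq m\leq M_i$ and a $\sigma$-field
$\calg\subset\sigma(S_j\colon j\neq i)$. Let $B=\{\Pr(R_i\geq m\mid\calg)<e^{-2m}\}$. If $\Pr(B)>0$, then
Proposition \ref{robust} with $a=2M_i$ and $\delta=m/(2M_i)$, together with \eqref{Rtail}, gives
\[
e^{-2m}\Pr(B)\geq\Pr(B\cap\{R_i\geq m\})\geq\Pr(B)^{1+\delta}e^{-m}.
\]
Thus $\Pr(B)\leq e^{-2M_i}$. Outside $B$, conditional independence and \eqref{kernel} give
\begin{equation}
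\label{good}
\Pr(S_i=m\mid\calg)=\Ex\big(q^{M_i}_{R_i}(m)\mid\calg\big)\geq e^{-11m}.
\end{equation}
Let $B_i$ be the event that the inequality in \eqref{good} fails for some $1\leq m\leq M_i$ and for one of the two
$\sigma$-fields $\sigma(S_j\colon j<i)$ and $\sigma(S_j\colon j\neq i)$. It is determined by $S$, and
\begin{equation}
\label{bad}
\sum_{i=1}^nM_i\Pr(B_i)\leq2\sum_{i=1}^nM_i^2e^{-2M_i}\leq8\sum_{i\geq1}\frac{\log^2(ei)}{(ei)^2}\leq C.
\end{equation}

\emph{Step 2: $R$ dominates $S$.} Take $\calg=\sigma(S_j\colon j\neq i)$. On $\{S_i=m\}\setminus B_i$, where $m\geq1$,
Bayes' formula, \eqref{kernel} and \eqref{good} give
\[
\Pr(R_i\leq e^{-4}m\mid S)=\frac{\Pr(R_i\leq e^{-4}m,\ S_i=m\mid\calg)}{\Pr(S_i=m\mid\calg)}
\leq\frac{e^{-12m}}{e^{-11m}}\leq\frac12.
\]
Consequently $S_i\leq2e^4\,\Ex(R_i\mid S)+M_i\one_{B_i}$ almost surely. By Jensen's inequality, \eqref{ones} and \eqref{bad},
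\begin{equation}
\label{step2}
\Ex F(S)\leq2e^4\,\Ex F(R)+\sum_iM_i\Pr(B_i)F(e_i)\leq C\,\Ex F(R).
\end{equation}

\emph{Step 3: $S$ dominates $\eta$.} From now on only the law of $S$ matters. Let $\pi_i(m\mid s_1,\ldots,s_{i-1})$ be
the conditional probability that $S_i\geq m$ given the earlier signals. The variables $e^{-\eta_i}$ are independent
and uniform on $[0,1]$, so we may realize $S$ recursively as
\[
S_i=\max\{0\leq m\leq M_i\colon e^{-\eta_i}\leq\pi_i(m\mid S_1,\ldots,S_{i-1})\}.
\]
Outside $B_i$, inequality \eqref{good} for $\calg=\sigma(S_j\colon j<i)$ implies
$S_i\geq\min\{\lfloor\eta_i/11\rfloor,M_i\}$. Hence
\[
\eta_i\leq11(S_i+1+M_i\one_{B_i})+(\eta_i-11M_i)_+ .
\]
We have $\sum_i\Ex(\eta_i-11M_i)_+=\sum_ie^{-11M_i}\leq C$. Using \eqref{ones}, \eqref{bad} and \eqref{step2} we conclude that
\[
\Ex F(\eta)\leq11\,\Ex F(S)+CF(\one)\leq C\,\Ex F(R).\qedhere
\]
\end{proof}

The coordinates may be ordered in any way before the theorem is applied. A suitable order identifies the best constant
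in the converse of Theorem \ref{latala}.

\begin{cor}
\label{maxtest}
For every unconditional log-concave vector $X$ in $\er^n$,
\[
\sup_{\|\ \|}\frac{\Ex\|\cale\|}{\Ex\|X\|}\ \sim\
\max_{\emptyset\neq I\subset\{1,\ldots,n\}}\frac{\log(e|I|)}{\Ex\max_{i\in I}|X_i|},
\]
where the supremum is over all norms on $\er^n$.
\end{cor}

\begin{proof}
Denote the right side by $K$. Since $\Ex\max_{i\in I}|\cale_i|\sim\log(e|I|)$, the left side is at least $cK$.
By \eqref{max}, every set $I$ of cardinality $k$ contains an index $i$ with $\|X_i\|_{p_k}\geq p_k/(eK)$. Start with
the full index set, give such an index the label $k$, remove it, and repeat. After this relabelling
$\|X_k\|_{p_k}/p_k\geq1/(eK)$ for all $k$, and Theorem \ref{main} gives $\Ex\|\cale\|\leq CK\Ex\|X\|$.
\end{proof}

\begin{xrem}
If the coordinates are also identically distributed, the supremum is of order $L/\|X_1\|_L$. The upper bound follows
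from Theorem \ref{main} and \eqref{reg}, and the lower bound from \eqref{max}. In particular, if $X$ is moreover
isotropic and $\|X_1\|_L\sim L$, then $\Ex\|X\|\sim\Ex\|\cale\|$ for every norm, whatever the dependence between the coordinates.
\end{xrem}

\begin{cor}
\label{product}
Let $X$ be an unconditional log-concave vector in $\er^n$. Define a log-concave vector $Y$ with independent coordinates by
\[
Y_i=\|X_i\|_2\,U_i+L^{-1}\|X_i\|_L\,\cale_i,
\]
where the $U_i$ are uniform on $[-1,1]$ and independent of each other and of $\cale$. Then for every norm,
\begin{equation}
\label{approx}
c\,\Ex\|Y\|\leq\Ex\|X\|\leq C\sqrt L\,\Ex\|Y\|.
\end{equation}
In particular $cL^{-1/2}\,\Ex\|X^*\|\leq\Ex\|X\|\leq CL^{1/2}\,\Ex\|X^*\|$.
\end{cor}

\begin{proof}
After a diagonal change of variables $X$ is isotropic. Put $a_i=\|X_i\|_L$. The triangle inequality and Jensen's inequality give
$\Ex\|Y\|\sim\Ex\|\ve\|+L^{-1}\Ex\|a\cale\|$. By \eqref{reg} we have $\Ex|X_i|\geq c$ and
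$a_i/L\leq C\|X_i\|_{p_i}/p_i$. Hence Jensen's inequality and Theorem \ref{main} give
\begin{equation}
\label{lower}
\Ex\|\ve\|+L^{-1}\Ex\|a\cale\|\leq C\,\Ex\|X\|.
\end{equation}
For the upper bound let $I=\{i\colon a_i\leq\sqrt L\}$ and let $J$ be its complement. By \eqref{max} and Theorem \ref{latala},
\begin{align*}
\Ex\|X_I\|&\leq\Ex\max_{i\in I}|X_i|\cdot\Ex\|\ve\|\leq e\sqrt L\,\Ex\|\ve\|,\\
\Ex\|X_J\|&\leq C\,\Ex\|\cale_J\|\leq CL^{-1/2}\,\Ex\|a\cale\|.
\end{align*}
This proves \eqref{approx}. The last assertion follows because $X^*$ satisfies \eqref{approx} with the same $Y$.
\end{proof}

\section{Uncorrelated case}

Without unconditionality the two directions behave differently.

\begin{thm}
\label{general}
If $X$ is a log-concave vector in $\er^n$ with uncorrelated coordinates, then for every norm,
\[
cL^{-1}\,\Ex\|X^*\|\leq\Ex\|X\|\leq CL^{2/3}\,\Ex\|X^*\|.
\]
\end{thm}

\begin{proof}
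An integrable vector $Z$ with an independent copy $Z'$ satisfies $\Ex\|Z\|\sim\|\Ex Z\|+\Ex\|Z-Z'\|$. The vectors $X$
and $X^*$ have the same mean, and decoupling commutes with the passage from $Z$ to $Z-Z'$. So we may assume that $X$ is
symmetric and, after a diagonal change of variables, isotropic. The left inequality then follows from Theorem
\ref{gauss} applied to $X$ and to $X^*$.

For the right one, note that $X^*$ is unconditional, so \eqref{lower} holds for $X^*$ with $a_i=\|X_i\|_L$.
Let $I=\{i\colon a_i\leq L^{2/3}\}$ and let $J$ be its complement.

Apply Theorem \ref{bernoulli} to the unit ball of the dual norm. The function
$x\mapsto\sup_{s,t\in T_2}\langle t-s,x_I\rangle$ is a seminorm. Since $X$ and $G$ are symmetric, Theorem \ref{gauss}
for this seminorm and Jensen's inequality give
\[
\Ex\sup_{t\in T_2}\langle t,X_I\rangle\leq C\sqrt L\,\Ex\sup_{t\in T_2}\langle t,G_I\rangle
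\leq C\sqrt L\,\Ex\sup_{t\in T_2}\langle t,G\rangle\leq C\sqrt L\,\Ex\|\ve\|.
\]
Together with \eqref{max} this yields
\[
\Ex\|X_I\|\leq\sup_{t\in T_1}\sum_i|t_i|\cdot\Ex\max_{i\in I}|X_i|+C\sqrt L\,\Ex\|\ve\|
\leq CL^{2/3}\,\Ex\|\ve\|\leq CL^{2/3}\,\Ex\|X^*\|.
\]

Next, $|G_i|$ is stochastically dominated by $\sqrt{2\eta_i}\leq L^{1/6}+L^{-1/6}\eta_i$. As $a_i>L^{2/3}$ for $i\in J$, we get
\[
\Ex\|G_J\|\leq L^{1/6}\,\Ex\|\ve\|+CL^{-5/6}\,\Ex\|a\cale\|\leq CL^{1/6}\,\Ex\|X^*\|.
\]
By Theorem \ref{gauss}, $\Ex\|X_J\|\leq C\sqrt L\,\Ex\|G_J\|\leq CL^{2/3}\,\Ex\|X^*\|$.
\end{proof}

\section{Examples}

We now show that none of the powers of $L$ in Corollary \ref{product} and Theorem \ref{general} can be improved.
Say that $Y$ is a \emph{$D$-approximation} of $X$ if $\Ex\|Y\|\leq\Ex\|X\|\leq D\,\Ex\|Y\|$ for all norms.

\begin{thm}
\label{examples}
For every $n$, each of the following holds for some isotropic log-concave vector $X$ in $\er^n$.
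\begin{enumerate}
\item[(a)] $X$ is unconditional, $\Ex\|X^*\|\geq c\sqrt L\,\Ex\|X\|$ for some unconditional norm, and every
$D$-approximation of $X$ with independent coordinates has $D\geq c\sqrt L$.
\item[(b)] $X$ is unconditional and $\Ex\|X\|\geq c\sqrt L\,\Ex\|X^*\|$ for some unconditional norm.
\item[(c)] $\Ex\|X\|\geq cL^{2/3}\,\Ex\|X^*\|$ for some unconditional norm.
\item[(d)] $\Ex\|X^*\|\geq cL\,\Ex\|X\|$ for some norm, and every $D$-approximation of $X$ with independent symmetric
coordinates has $D\geq cL$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $n$ is large. In each case $X=(X_{ij})$ is a $k\times r$ array, $r=\lfloor n/k\rfloor$, whose
columns are independent copies of a log-concave vector $W$ in $\er^k$. The remaining $n-kr$ coordinates are independent
standard Gaussian and play no role. Always $\log r\sim L$. Put
\[
\|x\|_{\col}=\max_{j\leq r}\sum_{i\leq k}|x_{ij}|.
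\]
In (a) and (b) we take $k=\lfloor\frac12\sqrt{\log n}\rfloor$, so that $r\geq2^{k^2}+k2^k$. There $W$ is isotropic
up to a scalar factor, which does not affect the assertions.

(a) Let $W$ be uniform on the unit ball of $\ell_1^k$. Then $\|X\|_{\col}\leq1$ and $\Pr(|W_i|\geq1/2)=2^{-k}$.
With probability at least $1-1/e$, some column of $X^*$ has all entries of modulus at least $1/2$. Thus $\Ex\|X^*\|_{\col}\geq k/4$.

Let $Y$ be a $D$-approximation with independent coordinates and put $t=1/(10D)$. Call a position $(i,j)$ \emph{light}
if $\Ex(|Y_{ij}|-t)_+\leq2^{-k}t$. Suppose that one row contains a set $A$ of $2^k$ light positions. The entries of $X$
in a row are independent, so
\[
\frac14\leq\Ex\max_A|X_{ij}|\leq D\,\Ex\max_A|Y_{ij}|\leq2Dt=\frac15,
\]
which is impossible. Hence at least $2^{k^2}$ columns contain no light position.

For each position that is not light there is an event $H_{ij}$ with
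\[
\Pr(H_{ij})\geq2^{-k},\qquad\Ex\big(|Y_{ij}|\ \big|\ H_{ij}\big)\geq t.
\]
Indeed, take $\{|Y_{ij}|>t\}$ if this event has probability at least $2^{-k}$. Otherwise enlarge it to probability exactly
$2^{-k}$, using an auxiliary independent variable. The pairs $(Y_{ij},\one_{H_{ij}})$ are independent. With probability
at least $1/2$, all $k$ events $H_{ij}$ occur in one of the columns without light positions. Conditioning on the
indicators and applying Jensen's inequality, we get
\[
1\geq\Ex\|X\|_{\col}\geq\Ex\|Y\|_{\col}\geq kt/2,
\]
that is, $D\geq k/20$.

(b) Let $W=\Gamma U$, where $U$ is uniform on $[-1,1]^k$ and $\Gamma$ is an independent sum of $k+1$ independent
mean one exponential variables. The density of $W$ is proportional to $\exp(-\max_i|x_i|)$. Conditioning on the copies
$\Gamma_j$ of $\Gamma$ gives
\[
\Ex\|X\|_{\col}\geq\frac k2\,\Ex\max_{j\leq r}\Gamma_j\geq\frac k2\log r.
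\]
On the other hand $\Ex e^{|W_i|/2}\leq\Ex e^{\Gamma/2}=2^{k+1}$, so
\[
\Ex\|X^*\|_{\col}\leq2\log\Ex e^{\|X^*\|_{\col}/2}\leq2\log\big(r\,2^{k(k+1)}\big)\leq6\log r.
\]

(c) Let $k=\lfloor L^{2/3}\rfloor$. Let $U$ be uniform on $[-\sqrt3,\sqrt3]^k$ and independent of $\cale_1$, and put
\[
W_i=U_i-\frac1k\sum_{l\leq k}U_l+\frac{\cale_1}{\sqrt k}.
\]
We have replaced the component of $U$ along the diagonal by an exponential variable, so $W$ is isotropic and
log-concave. Since $\sum_iW_i=\sqrt k\,\cale_1$,
\[
\Ex\|X\|_{\col}\geq c\sqrt k\log r\geq cL^{4/3}.
\]
But $|W_i|\leq2\sqrt3+|\cale_1|/\sqrt k$. If $(\cale_{ij})$ is an array of independent copies of $\cale_1$, then
$\Ex\|(\cale_{ij})\|_{\col}\leq\log r+k\log\Ex e^{|\cale_1|}$, as in (b). Therefore
\[
\Ex\|X^*\|_{\col}\leq2\sqrt3\,k+\frac{\log r+Ck}{\sqrt k}\leq CL^{2/3}.
\]

(d) Let $k=2$ and $W=(U+\cale_1,U-\cale_1)/\sqrt2$, where $U$ is uniform on $[-\sqrt3,\sqrt3]$ and independent of
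$\cale_1$. For the seminorms $\|x\|_\pm=\max_j|x_{1j}\pm x_{2j}|$ we have $\|X\|_+\leq\sqrt6$ and $\Ex\|X\|_-\geq cL$.
Every $Y$ with independent symmetric coordinates satisfies $\Ex\|Y\|_+=\Ex\|Y\|_-$, which gives $D\geq cL$. Taking
$Y=X^*$ in this identity, we also get
\[
\Ex\|X^*\|_+=\tfrac12\,\Ex\big(\|X^*\|_++\|X^*\|_-\big)\geq\Ex\max_j|X_{1j}|\geq cL.\qedhere
\]
\end{proof}

We can now give the optimal form of \eqref{hybrid} with $X^*$ in place of $\cale$.

\begin{cor}
Let $A_n$ be the least constant such that
\[
(\Ex\|X\|^p)^{1/p}\leq A_n\big(\Ex\|X^*\|+\sigma_p(X)\big)
\]
for all $p\geq1$, all norms on $\er^n$ and all isotropic log-concave $X$. Then $A_n\sim L^{2/3}$. If only unconditional
$X$ are allowed, then $A_n\sim L^{1/2}$.
\end{cor}

\begin{proof}
By \cite[Theorem 1.1]{Zh}, $(\Ex\|X\|^p)^{1/p}\leq\Ex\|X\|+C\sigma_p(X)$ for all log-concave $X$. So the upper bounds
follow from Theorem \ref{general} and Corollary \ref{product}. The variables $\varphi(X)$ and $\varphi(X^*)$ have the
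same second moment, so \eqref{reg} gives $\sigma_1(X)\leq C\Ex\|X^*\|$. The lower bounds follow by taking $p=1$ in
examples (c) and (b).
\end{proof}

\begin{xrem}
In example (d) we have $\|X_{ij}\|_p\geq cp$ for all $p\geq1$, while $\|X\|_+$ is bounded. So Theorem \ref{main} fails
for general isotropic log-concave vectors. The norm used there is not unconditional. If the norm is unconditional but $X$ is only
isotropic and log-concave, our results place the largest value of $\Ex\|X^*\|/\Ex\|X\|$ between $c\sqrt L$ and $CL$.
We do not know its order.
\end{xrem}

\end{document}
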